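# Chaotic Wide Neural Networks Have a Critical Bottleneck Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian neural network whose hidden layers are infinitely wide, except for a few "bottlenecks", is a deep Gaussian process. For sigmoidal and sinusoidal nonlinearities, its law at fixed inputs is known to have the same infinite-depth limit with or without a bottleneck. We ask whether that limit is approached at the same speed, and we find a phase transition in the bottleneck width $H$. In the chaotic phase there is an explicit critical width $H_c$. The depth scale takes its mean-field value for $H\ge H_c$ and is $H_c/H$ times as long for $H<H_c$. We also locate the sharp depth at which $N$ labelled examples become indistinguishable from noise. Finally, we show that the bottleneck survives the deep limit: rescaled averages of the outputs converge to dependent, non-Gaussian fields.

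## 1 Introduction

As its hidden layers grow wide, a Bayesian neural network converges to a neural network Gaussian process, or NNGP (Neal, 1996; Matthews et al., 2018). As its depth then grows, a sigmoidal NNGP forgets its inputs. Away from the edge of chaos the forgetting is exponential, and its characteristic depth scale is a standard guide to how deep a network can usefully be (Poole et al., 2016; Schoenholz et al., 2017).

Agrawal, Papamarkou and Hinkle (2020) held some hidden layers at finite width and called the resulting process a bottleneck NNGP. With ReLU activation, they found that one bottleneck can preserve information through infinitely many later layers, with a depth scale that does not involve its width. With sigmoidal or sinusoidal activation, they found the same deep limit as without a bottleneck. Together these findings suggest that a bottleneck has no bearing on how fast a network forgets.

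In this paper, we show that in the chaotic phase it does, provided that it is narrower than a critical width. Two mechanisms compete.

- A typical pair of inputs relaxes to the limiting correlation like $\chi_*^D$ over $D$ layers, for some $\chi_*<1$.
- A bottleneck of width $H$ brings two inputs within distance $\varepsilon$ of each other with probability about $\varepsilon^H$. Small squared distances grow by a factor $\chi_1>1$ per layer, so the pair is still together at the output if $\varepsilon=\chi_1^{-D/2}$.

These rare collisions dominate when

$$H<H_c=\frac{2\log(1/\chi_*)}{\log\chi_1}.$$

Our main theorem makes this precise. The critical width tends to $2$ at the edge of chaos and can be arbitrarily large for the sinusoidal nonlinearity.

Collisions that are rare for one pair are common in a dataset. We prove that $N$ labelled examples on an $M$-dimensional sphere can be told from input-independent noise up to depth

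$$\frac{(4+o(1))\log N}{\min(H,M,2H_c)\,\log\chi_1},$$

and no further.

We also identify what remains at infinite depth. Rescaled averages of the outputs have a limit whose form depends on which of $H$, $M$ and $H_c$ is smallest. In each case the limit is non-Gaussian and the outputs stay dependent. Lastly, for sinusoidal networks with many linear bottlenecks, we show that each layer forgets at the rate set by the narrowest bottleneck before it.

## 2 Preliminaries

We first review the closest earlier work and then fix notation.

### 2.1 Bottlenecks and deep Gaussian processes

Wide networks with bottlenecks were introduced by Agrawal et al. (2020) and, independently, by Aitchison (2020). Our starting points are Secs. 4.3 and 4.5 of the former paper. At fixed depth, widening the bottlenecks restores a Gaussian process (Agrawal et al., 2020; Pleiss and Cunningham, 2021). The covariance of a two-layer deep Gaussian process with radial basis function (RBF) kernels was computed by Lu et al. (2020) for width one. It already has a power-law tail of the kind seen in Eq. (3) below.

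Another line of work repeats the finite layers indefinitely. Dunlop et al. (2018) gave conditions for collapse to constant functions. Kozdoba and Mannor (2026) found the sharp collapse threshold and a non-Gaussian limit beyond it. Caesar (2026) studied the finite-width shift of the edge of chaos. In our setting the finite layers are too few to move the phase boundary, yet they change the depth scale.

### 2.2 Depth scales of wide networks

The mean-field depth scale in the chaotic phase is $1/\log(1/\chi_*)$ (Schoenholz et al., 2017). The correlation map is the generating function of a branching process (Liang and Tran-Bach, 2022), and $H_c/2$ is the classical Schröder exponent of that process (Dubuc, 1971). We use the equally classical linearizations of Koenigs and Poincaré.

For NNGPs without bottlenecks, Di Lillo et al. (2024, 2026) related the deep behavior of spectra and of integral functionals to the fixed points of the correlation map. A competition between typical relaxation and rare nearby pairs is also known in fluid mixing (Haynes and Vanneste, 2005). To our knowledge, the dependence of the depth scale on the width of a bottleneck has not been studied.

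### 2.3 The model and its chaotic phase

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^{M+1}$, where $M\ge1$. Fix bias and weight variances $v_b,v_w>0$. The bottleneck preactivations $h=(h_1,\dots,h_H)$ are IID copies of an NNGP with nonlinearity $\phi$ and any fixed number of wide layers. The bottleneck applies a map $\psi$ coordinatewise. We consider three models:

- *sigmoidal:* $\phi=\psi=\tanh$;
- *sinusoidal:* $\phi=\psi=\cos+\sin$;
- *RBF:* $\phi=\cos+\sin$, and $\psi$ is the identity.

The first two are those of Agrawal et al. (2020, Sec. 4.5). For $y,y'\in\mathbb R^H$, define

$$k_0(y,y')=v_b+\frac{v_w}{H}\,\psi(y)\cdot\psi(y'),\qquad k_{\ell+1}(y,y')=v_b+v_w\,\mathrm E[\phi(U)\phi(U')],$$

where $(U,U')$ is centered Gaussian with the covariance that $k_\ell$ assigns to $y,y'$. Given $h$, the outputs $F_1,\dots,F_L$ at post-bottleneck depth $D\ge1$ are IID centered Gaussian processes with kernel $k_D(h(x),h(x'))$. They are observed with IID Gaussian noise of variance $v_n\ge0$. We write $K^{(D)}(x,x')=\mathrm E[F_1(x)F_1(x')]$.

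The variance recursion has a unique fixed point $q_*$. At that variance, a wide layer maps the squared distance $u=\mathrm E(U-U')^2\in[0,4q_*]$ to

$$f(u)=v_w\,\mathrm E(\phi(U)-\phi(U'))^2 .$$

**We assume throughout that the network is chaotic, meaning that $\chi_1=f'(0)>1$.** Then $f$ is smooth and has a unique positive fixed point $u_*$. Moreover $u_*<2q_*$, and

$$0<f'\le\chi_1,\qquad \operatorname{sign}(f(u)-u)=\operatorname{sign}(u_*-u)\ \ (u>0),\qquad \chi_*=f'(u_*)<1. \tag{1}$$

For $\cos+\sin$, these facts follow from $k_{\ell+1}=v_b+v_we^{-\mathrm E(U-U')^2/2}$ (Agrawal et al., 2020), which gives $f(u)=2v_w(1-e^{-u/2})$. For $\tanh$, Mehler's formula gives $f(u)=2q_*[1-G(1-u/2q_*)]$. Here $G$ is a probability generating function with $G(0),G'(0)>0$ and $G'(1)=\chi_1$, whose nonconstant terms are odd. It is strictly convex on $[0,1]$ and satisfies $G(\rho)>\rho$ on $[-1,0]$, which yields the same facts.

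**Definition 1 (Critical width).** The critical width is $H_c=2\log(1/\chi_*)/\log\chi_1$.

We set

$$k_*=q_*-u_*/2,\qquad \kappa_D=k_D-k_*,\qquad \varepsilon=\chi_1^{-D/2},$$

so that $\chi_*^D=\varepsilon^{H_c}$. In the deep limit, the observed outputs at distinct inputs are $L$ independent centered Gaussian vectors with covariance $\Sigma_\infty=k_*\mathbf 1\mathbf 1^\top+(u_*/2+v_n)I$. This law involves neither the inputs nor $H$.

## 3 The critical width theorem

In this section, we determine the depth scale of a single-bottleneck NNGP, first for two inputs and then for a growing dataset. The proofs are in Appendix B.

### 3.1 Statement of main theorem

**Theorem 2 (Critical width theorem).** *Fix $x\ne x'$. Let $\mathrm{err}_D$ be either $|K^{(D)}(x,x')-k_*|$ or the total variation distance between the law of the observed outputs at $x,x'$ and its deep limit. Put*

$$\lambda_H=\frac{2}{\min(H,H_c)\log\chi_1}=\frac{\max(1,H_c/H)}{\log(1/\chi_*)}. \tag{2}$$

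*(a) In all three models, $\mathrm{err}_D\le e^{-D/\lambda_H+o(D)}$. Equality holds for every pair of inputs if $H\le H_c$, and for every sufficiently close pair if $H>H_c$.*

*(b) In the sigmoidal and RBF models with $H<H_c$,*

$$\lim_{D\to\infty}\chi_1^{HD/2}\big(K^{(D)}(x,x')-k_*\big)=\frac{\mathrm E\,a\big(\tfrac12(h(x)+h(x'))\big)}{(2\pi\sigma^2)^{H/2}}\in(0,\infty). \tag{3}$$

*Here $\sigma^2=\mathrm E(h_1(x)-h_1(x'))^2$, and $a$ is the positive function defined in Sec. 4.1.*

In the RBF model $a$ is constant, so the limit (3) determines the angle between the inputs. The closeness condition in (a) prevents the leading coefficient from vanishing by cancellation.

**Remark 3 (Size of the critical width).** Let $(v_b,v_w)$ approach a point with $\chi_1=1$ and $v_b>0$. Then $u_*\to0$ while $f''(0)$ has a negative limit. Taylor's formula gives $1-\chi_*\sim\chi_1-1$, so $H_c\to2$ for both nonlinearities.

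For $\cos+\sin$, put $t=u_*/2$. Then $\chi_1=v_w=t/(1-e^{-t})$ and $\chi_*=v_we^{-t}$, so $\chi_1\chi_*=(t/2)^2/\sinh^2(t/2)<1$. Hence $H_c>2$ throughout the chaotic phase, and $H_c\sim2v_w/\log v_w$ as $v_w\to\infty$. For example, $H_c\approx6.7$ when $v_w=10$.

### 3.2 The greatest depth visible to a dataset

Draw $N$ inputs independently and uniformly from $\mathbb S$, and label them with the observed outputs of one draw of the network. Let $\mathbb P_{N,D}$ be the law of this dataset. Let $\mathbb P_{N,\infty}$ be the deep-limit law, under which the labels are independent of the inputs.

**Theorem 4 (Cutoff depth).** *Let $N\to\infty$ and $D/\log N\to t\in(0,\infty)$. In all three models,*

$$d_{\rm TV}(\mathbb P_{N,D},\mathbb P_{N,\infty})\to\begin{cases}1&\text{if }t<t_*,\\0&\text{if }t>t_*,\end{cases}\qquad t_*=\frac{4}{\min(H,M,2H_c)\log\chi_1}.$$

**Remark 5 (No bottleneck).** The proof also applies to a no-bottleneck NNGP, with $H=\infty$. A bottleneck of width $H<\min(M,2H_c)$ therefore multiplies the cutoff depth by $\min(M,2H_c)/H$. Near the edge of chaos with $M\ge4$, widths $1$, $2$ and $3$ give factors close to $4$, $2$ and $4/3$.

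**Remark 6 (The kernel does not explain the whole gain).** Data from the Gaussian process with kernel $K^{(D)}$ are already indistinguishable from noise when $t>4/(\min(2H,M,2H_c)\log\chi_1)$. If $2H\le\min(M,2H_c)$, the bottleneck NNGP thus reaches at least twice the depth of the Gaussian process with the same covariance.

## 4 Bottleneck layers survive the deep limit

The outputs at fixed inputs lose all trace of the bottleneck. We now show that their averages do not, and then turn to networks with many bottlenecks. The proofs are in Appendices C and D.

### 4.1 The rescaled deep limit

By Lemma 11, the following limits exist, the first whenever $\psi(y)\ne\psi(y')$:

$$Q(y,y')=\lim_{D\to\infty}\chi_*^{-D}\kappa_D(y,y'),\qquad P(y,w)=\lim_{D\to\infty}\kappa_D(y,y+\varepsilon w)>0 .$$

Put $a(y)=\int_{\mathbb R^H}P(y,w)\,dw$. In the RBF model this is a constant, which we call $a_0$.

A *test function* is a continuous $g:\mathbb S\to\mathbb R$ with $\int g\,dx=0$, where $dx$ is surface measure. When $H<M$, the image of the signed measure $g\,dx$ under $h$ has a square-integrable density $\Lambda_g$, called its occupation density. We use the version that is continuous in mean square.

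**Theorem 7 (Rescaled deep limit).** *Suppose that $m=\min(H,M,H_c)$ is attained by only one of the three numbers. If $m=H$, exclude the sinusoidal model. As $D\to\infty$, the variables $\varepsilon^{-m/2}\int gF_i\,dx$, indexed by outputs and test functions, converge in finite-dimensional distributions to variables $\mathcal F_i(g)$. Given $h$, the $\mathcal F_i$ are IID centered Gaussian fields, linear in $g$, with variance*

$$\Gamma(g)=\begin{cases}\displaystyle\int_{\mathbb R^H}a(y)\Lambda_g(y)^2\,dy&\text{if }m=H,\\[3mm]\displaystyle\int_{\mathbb S}g(x)^2\int_{T_x\mathbb S}P\big(h(x),dh_x(v)\big)\,dv\,dx&\text{if }m=M,\\[3mm]\displaystyle\iint g(x)g(x')\,Q(h(x),h(x'))\,dx\,dx'&\text{if }m=H_c.\end{cases}$$

*In each case $\mathcal F_1$ is not Gaussian, and distinct outputs are dependent.*

When $m=H$, the limit is $\mathcal F_i(g)=\int\sqrt a\,\Lambda_g\,dW_i$, where the $W_i$ are independent white noises on $\mathbb R^H$. The infinitely deep network is then a white noise on the bottleneck space, read through $h$, and so it is constant along the level sets of the bottleneck. This is the form of the random-scenery process of Kesten and Spitzer (1979).

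In the excluded case, $\psi$ folds the bottleneck space. The limit then lives on the inputs at which every bottleneck neuron is at an extremum.

**Proposition 8 (Narrow sinusoidal bottleneck).** *In the sinusoidal model with $H<\min(M,H_c)$, the conclusions of Thm. 7 hold with normalization $(\varepsilon\log(1/\varepsilon))^{-H/2}$ and*

$$\Gamma(g)=2^{H/2}a_0\sum_{z\in\{\pm\sqrt2\}^H}\Big(\sum_{y:\,\psi(y)=z}\Lambda_g(y)\Big)^2 .$$

### 4.2 Many bottlenecks

Let $\phi=\cos+\sin$. Compose $B+1$ NNGP components with $n_0,\dots,n_B\ge1$ wide layers. Join them by linear bottlenecks of widths $H_1,\dots,H_B$, scaling the $j$-th by $H_j^{-1/2}$. The covariance of an output is a function $K(\rho)$ of the input distance $\rho=|x-x'|$.

**Theorem 9 (Running minimum law).** *Fix $0<\rho<\rho'\le2$. Along any sequence of such architectures with $D=\sum_jn_j\to\infty$ and $B=o(D)$,*

$$-\log\big(K(\rho)-K(\rho')\big)=\frac{\log\chi_1}{2}\sum_{j=0}^Bn_j\min(H_c,H_1,\dots,H_j)+o(D).$$

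A bottleneck narrower than $H_c$ thus slows the forgetting in every layer after it. A later bottleneck helps only if it is narrower still.

## 5 Conclusion

For sigmoidal and sinusoidal networks in the chaotic phase, a narrow bottleneck changes the depth scale, the depth at which data become noise, and the rescaled deep limit. The thresholds are governed by the single number $H_c$, which is computed from the no-bottleneck correlation map.

We have not treated ties in Thm. 7 or a positive density of bottlenecks in Thm. 9. Our results concern the prior, and we make no claim about gradient training. The test that attains $t_*$ for narrow bottlenecks searches over all candidate bottleneck maps, and we do not know whether an efficient test can match it.

## Appendix A. The post-bottleneck kernel

All of the proofs rest on three lemmas. Lemma 10 reduces the kernel recursion to a small perturbation of $f$. Lemma 11 follows its orbits from the repelling fixed point to the attracting one. Lemma 12 estimates the probability of a collision in the bottleneck.

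Constants $c,C>0$ may change between lines. Unless indicated otherwise, they do not depend on $D$ or on the points considered. We write

$$r=r(y,y')=\min\big(1,|\psi(y)-\psi(y')|\big).$$

**Lemma 10 (Reduction to one dimension).** *Put $q_\ell=k_\ell(y,y)$, $q'_\ell=k_\ell(y',y')$ and $u_\ell=2q_*\big(1-k_\ell(y,y')/\sqrt{q_\ell q'_\ell}\big)$. Then $u_1\asymp r^2$, and there is $\nu\in(0,\chi_*)$ such that for $\ell\ge1$,*

$$|q_\ell-q_*|\le C\nu^\ell,\qquad|q_\ell-q'_\ell|\le C\nu^\ell r,\qquad u_{\ell+1}=e^{O(\nu^\ell)}f(u_\ell).$$

*Proof.* For $\cos+\sin$, we have $q_\ell=q_*$ and $u_{\ell+1}=f(u_\ell)$ for $\ell\ge1$, and $u_1=f(v_w|\psi(y)-\psi(y')|^2/H)$. Any $\nu\in(0,\chi_*)$ will do.

Let $\phi=\tanh$. The variance map $V(q)=v_b+v_w\mathrm E\phi(\sqrt qZ)^2$, with $Z$ standard normal, is smooth and increasing and preserves $[v_b,v_b+v_w]$. Since $V(q)/q$ is strictly decreasing, its iterates converge uniformly to $q_*$.

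Put $\nu=V'(q_*)$ and let $U\sim\mathcal N(0,q_*)$. The function $U\phi(U)$ increases strictly with $|U|$, while $\phi'(U)$ decreases strictly. Chebyshev's association inequality and Gaussian integration by parts give

$$\nu=\frac{v_w}{q_*}\mathrm E[U\phi(U)\phi'(U)]<v_w(\mathrm E\phi'(U))^2=G'(0)\le\chi_* .$$

The iterates therefore converge geometrically, and the chain rule gives $(V^\ell)'\le C\nu^\ell$. Since $|q_0-q_0'|\le Cr$, both variance bounds follow.

The correlation at layer $0$ is the cosine of the angle between $(\sqrt{v_b},\sqrt{v_w/H}\,\psi(y))$ and the same vector at $y'$. These vectors lie in a bounded part of a hyperplane that misses the origin, so $u_0\asymp r^2$.

With the variances held fixed, write $u_{\ell+1}=f_\ell(u_\ell)$. Differentiating the Gaussian expectation in the correlation gives

$$f_\ell'(u)=v_w\sqrt{\frac{q_\ell q'_\ell}{q_{\ell+1}q'_{\ell+1}}}\;\mathrm E\Big[\phi'(\sqrt{q_\ell}Z)\,\phi'\big(\sqrt{q'_\ell}Z'\big)\Big],$$

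where $Z,Z'$ are standard normal with correlation $1-u/2q_*$. Uniformly in $u$, this is bounded away from zero and Lipschitz in $(q_\ell,q'_\ell)$. Hence $f'_\ell=e^{O(\nu^\ell)}f'$.

Next, $1-f_\ell(0)/2q_*$ is the cosine of the angle between $(\sqrt{v_b},\sqrt{v_w}\phi(\sqrt{q_\ell}Z))$ and the same vector at $q'_\ell$, taken in $\mathbb R\oplus L^2$. So $0\le f_\ell(0)\le C(q_\ell-q'_\ell)^2\le C\nu^{2\ell}u_0$. We have obtained

$$u_{\ell+1}=e^{O(\nu^\ell)}f(u_\ell)+f_\ell(0).$$

By (1), $f(u)\ge\min(u,u_*)$. Induction gives $u_\ell\ge cu_0$ and $f(u_\ell)\ge cu_0$ for all $\ell$. The term $f_\ell(0)$ can therefore be absorbed into the exponential factor. Taking $\ell=0$ also gives $u_1\asymp r^2$. ∎

**Lemma 11 (Kernel estimates).** *There are $r_0,D_0>0$ such that the following hold.*

*(a) $|\kappa_D|\le C(1+r/\varepsilon)^{-H_c}$. If $r\le r_0$ and $D\ge D_0$, then $\kappa_D\ge c(1+r/\varepsilon)^{-H_c}$.*

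*(b) The squared distance $d_D=q_D+q'_D-2k_D(y,y')$ is at most $C(r/\varepsilon)^2$.*

*(c) If $r>0$, then $\varepsilon^{-H_c}\kappa_D(y,y')$ converges to a finite limit $Q(y,y')$.*

*(d) If $y_D\to y$ and $w_D\to w$, then $\kappa_D(y_D,y_D+\varepsilon w_D)$ converges to a limit $P(y,w)>0$.*

*Proof.* Lemma 10 and (1) give, for $1\le j\le\ell$,

$$\kappa_D=\tfrac12(u_*-u_D)+O(\nu^D),\qquad c\min(u_j,u_*)\le u_\ell\le C\chi_1^{\ell-j}u_j. \tag{4}$$

Part (b) follows because $d_D=(\sqrt{q_D}-\sqrt{q_D'})^2+\sqrt{q_Dq'_D}\,u_D/q_*$.

*Leaving zero.* Choose $\delta\in(0,u_*/2)$ so small that $f(u)\ge\sqrt{\chi_1}\,u$ on $[0,\delta]$, and that $u_\ell\le\delta$ implies $u_{\ell+1}\le u_*/2$. Let $\tau$ be the first $\ell\ge1$ with $u_\ell\ge\delta$, with $\tau=\infty$ if $r=0$.

Up to time $\tau$ the orbit grows geometrically, so $\sum_{1\le i<\ell}u_i\le Cu_\ell$ for $\ell\le\tau$. Since $f(u)=\chi_1ue^{O(u)}$,

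$$u_\ell=\chi_1^{\ell-j}u_j\exp\big(O(\nu^j+u_\ell)\big),\qquad1\le j\le\ell\le\tau. \tag{5}$$

If $r>0$, this gives $\chi_1^\tau r^2\asymp1$, and therefore $\chi_*^{D-\tau}\asymp(\varepsilon/r)^{H_c}$. For $D<\tau$ we have $r/\varepsilon\le C$ and $u_D<u_*/2$, so (a) follows from (4) in that range.

*Approaching $u_*$.* Define the Koenigs function

$$\Theta(u)=\lim_{n\to\infty}\chi_*^{-n}\big(u_*-f^n(u)\big),\qquad 0<u\le4q_*.$$

By (1), the iterates converge geometrically to $u_*$, locally uniformly. The derivatives $-\prod_{i<n}\big(f'(f^i(u))/\chi_*\big)$ therefore converge locally uniformly to a negative limit. Thus $\Theta$ is $C^1$, with $\Theta'<0$, $\Theta(u_*)=0$, $\Theta'(u_*)=-1$ and $\Theta\circ f=\chi_*\Theta$.

By (4), the orbit stays in $[c\delta,4q_*]$ from time $\tau$ on. On that interval $\Theta$ is Lipschitz and $\Theta(u)/(u_*-u)\asymp1$. Hence $\Theta(u_{\ell+1})=\chi_*\Theta(u_\ell)+O(\nu^\ell)$. Since $\nu<\chi_*$, summation gives

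$$\chi_*^{\tau-D}\Theta(u_D)=\Theta(u_\tau)+O(\nu^\tau),\qquad D\ge\tau,$$

and shows that the left side converges as $D\to\infty$. Together with (4), this proves (c) and the upper bound in (a).

If $r_0$ is small and $r\le r_0$, then $\tau$ is large and $\Theta(u_\tau)\ge\Theta(u_*/2)>0$. So $\kappa_D\ge(c-C\nu^\tau)\chi_*^{D-\tau}$, which is the lower bound in (a).

*Part (d).* For fixed $j$, the function $u_j$ of $(y,y')$ is smooth and nonnegative and vanishes on the diagonal. Along the given sequence, $u_j/\varepsilon^2$ therefore converges to a limit $s_j(y,w)$. By (5), $\chi_1^{-j}s_j$ converges to a limit $s$ as $j\to\infty$.

For large fixed $n$, part of (4) shows that $u_\ell\le C_w\chi_1^{-n}<\delta$ for all $\ell\le D-n$. Apply (5) with $\ell=D-n$, and let $D\to\infty$ and then $j\to\infty$. This gives

$$\limsup_{D\to\infty}|\chi_1^nu_{D-n}-s|\le C_w\chi_1^{-n}.$$

Also $u_D=f^n(u_{D-n})+o(1)$, and $f^n$ is $\chi_1^n$-Lipschitz. Consequently $u_D\to\lim_nf^n(\chi_1^{-n}s)$. The last sequence is eventually nonincreasing and smaller than $u_*$, so its limit exists and is smaller than $u_*$. Now use (4). ∎

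We next record some properties of $h$. Its kernel is $\gamma(x\cdot x')$, where $\gamma$ is a power series with nonnegative coefficients that is smooth on $[-1,1]$, with $\gamma(0)\ge v_b$ and $\gamma'(0)>0$. These properties hold for $v_b+v_wt$ and are preserved by each wide layer. In particular, $h$ has smooth sample paths. For two inputs, put

$$\Delta=h(x')-h(x),\qquad\bar h=\tfrac12(h(x)+h(x')).$$

These are independent Gaussian vectors. The coordinates of $\Delta$ have variance $\sigma^2\asymp|x-x'|^2$, and those of $\bar h$ have variance in $[v_b,v_b+v_w]$. From now on, $r$, $\kappa_D$ and $d_D$ are evaluated at $(h(x),h(x'))$ unless arguments are shown.

**Lemma 12 (Collisions).** *For $0<p<H$, we have $\mathrm Er^{-p}\le C_p|x-x'|^{-p}$. For $0<t\le1$, we have $\Pr(r\le t)\ge ct^H$.*

*Proof.* The second bound holds because $\psi$ is Lipschitz and $\sigma\le C$.

For the first, use $|z|^{-p}\le\prod_i|z_i|^{-p/H}$ and independence to reduce to one coordinate and an exponent $p<1$. In the sigmoidal and RBF models,

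$$r\ge ce^{-2|\bar h|}\min(1,|\Delta|), \tag{6}$$

a bound that holds for every $H$. In the sinusoidal model, each coordinate of $\psi(h(x'))-\psi(h(x))$ equals $2\sqrt2\cos(\bar h_i+\pi/4)\sin(\Delta_i/2)$. In both cases the two factors are independent. The factor involving $\bar h$ has a bounded moment of order $-p$, and the other has moment at most $C_p\sigma^{-p}$. ∎

Lemmas 11(a) and 12 together give

$$\mathrm E|\kappa_D|\le C_p\min\big(1,(\varepsilon/|x-x'|)^p\big)\qquad\text{for }0<p<\min(H,H_c). \tag{7}$$

## Appendix B. The critical width theorem

We use the following consequence of Devroye et al. (2018, Thm. 1.1). In any dimension, if $\Sigma_0\succeq bI$ with $b>0$, then

$$d_{\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_0)\big)\le\frac{3}{2b}\|\Sigma-\Sigma_0\|_F . \tag{8}$$

For singular $\Sigma$ the bound is trivial. Note that $\Sigma_\infty\succeq(u_*/2)I$.

**Proof of Thm. 2.** Conditioning on $h$ and applying (8) shows that both versions of $\mathrm{err}_D$ are at most $C(\mathrm E|\kappa_D|+\nu^D)$. Since $\nu^D=o(\varepsilon^{H_c})$, the upper bound follows from (7).

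For the lower bound, Lemma 11(a) gives

$$\mathrm E\kappa_D\ge c\,\mathrm E\big[(1+r/\varepsilon)^{-H_c};\,r\le r_0\big]-C\varepsilon^{H_c}\Pr(r>r_0).$$

Suppose $H\le H_c$. By Lemma 12 and integration by parts, the first term is at least $c\varepsilon^{H_c}\int_\varepsilon^{r_0}t^{H-H_c-1}dt$. This is at least $c\varepsilon^H$ and is of larger order than $\varepsilon^{H_c}$. Suppose instead that $H>H_c$ and the inputs are close. Then $\Pr(r>r_0)$ is small, and the right side is at least $c\varepsilon^{H_c}$. In both cases, for large $D$,

$$K^{(D)}(x,x')-k_*=\mathrm E\kappa_D\ge c\,\varepsilon^{\min(H,H_c)}.$$

To pass to total variation, take the cosine of the difference of the two observations of $F_1$. Its mean is $e^{-v_n}\mathrm Ee^{-d_D/2}$, and its mean in the deep limit is $e^{-v_n-u_*/2}$. By convexity, the first exceeds the second by at least $c\,\mathrm E(u_*-d_D)=2c\,\mathrm E\kappa_D+O(\nu^D)$. This proves (a).

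For (b), Lemma 11(a) and (6) show that the event $|\Delta|>1$ contributes $O(\varepsilon^{H_c})=o(\varepsilon^H)$ to $\mathrm E\kappa_D$. Substituting $\Delta=\varepsilon w$, the remaining contribution is

$$\frac{\varepsilon^H}{(2\pi\sigma^2)^{H/2}}\,\mathrm E\int_{|w|\le1/\varepsilon}e^{-\varepsilon^2|w|^2/2\sigma^2}\,\kappa_D\big(\bar h-\tfrac12\varepsilon w,\ \bar h+\tfrac12\varepsilon w\big)\,dw .$$

The integrand converges to $P(\bar h,w)$ by Lemma 11(d). It is dominated by $Ce^{2H_c|\bar h|}(1+|w|)^{-H_c}$, which is integrable since $H_c>H$. This gives (3). ∎

**Proof of Thm. 4.** We have $N=\varepsilon^{-\beta+o(1)}$ with $\beta=2/(t\log\chi_1)$. The condition $t>t_*$ is equivalent to $2\beta<\min(H,M,2H_c)$.

*Above the cutoff.* Choose $p$ with $2\beta<p<\min(H,M,2H_c)$. Let $\Sigma$ be the covariance of one observed output, given $h$ and the inputs. Lemma 11(a) gives $\kappa_D^2\le C(\varepsilon/r)^p$. Since $|x-x'|^{-p}$ is integrable, Lemmas 10 and 12 give

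$$\mathrm E\|\Sigma-\Sigma_\infty\|_F^2\le CN^2\varepsilon^p+CN\nu^{2D}\to0 .$$

Now apply (8) conditionally to each output.

Below the cutoff, either $2\beta>\min(H,M)$ or $\beta>H_c$. We give a test for each case, using only the labels $Y_1,\dots,Y_N$ from the first output.

*A collision test.* Let $n=\min(H,M)<2\beta$, and choose $\eta>0$ with $2(\beta-\eta)>n$. Form $J=\lfloor\varepsilon^{-\eta}\rfloor$ disjoint groups of $N'=\lfloor N/J\rfloor$ examples, so that $N'^2\varepsilon^n\to\infty$.

Fix an integer $k>M/\eta$, a large $R$ and a small $\delta$. The ball of radius $R$ in $C^k(\mathbb S,\mathbb R^H)$ contains a $\delta\varepsilon$-net $\mathcal H$ for the uniform norm with

$$\log|\mathcal H|=O(\varepsilon^{-M/k})=o(J)$$

(Kolmogorov and Tikhomirov, 1959). For each $\hat h\in\mathcal H$, select in each group the first pair $(i,j)$ with $|\hat h(x_i)-\hat h(x_j)|\le\delta\varepsilon$, if there is one. Call $\hat h$ *admissible* if at least $J/2$ pairs are selected. Let $T(\hat h)$ be the mean of $(Y_i-Y_j)^2$ over the selected pairs. Reject $\mathbb P_{N,\infty}$ if some admissible $\hat h$ has $T(\hat h)\le2v_n+u_*/2$.

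Under $\mathbb P_{N,\infty}$, and given the inputs, the selected differences are IID $\mathcal N(0,2v_n+u_*)$. By the chi-square tail bound, the rejection probability is at most $|\mathcal H|e^{-cJ}\to0$.

Under $\mathbb P_{N,D}$, condition on $h$ with $\|h\|_{C^k}\le R$, and let $\hat h$ be a nearest element of the net. The image of $\hat h$ splits into $O(\varepsilon^{-n})$ cells of diameter at most $\delta\varepsilon$. The uniform distribution on the cells minimizes the probability of a birthday collision. So each group contains a pair with probability at least $1-\exp(-c_{R,\delta}N'^2\varepsilon^n)$, and $\hat h$ is admissible with probability tending to one.

Each selected pair has $|h(x_i)-h(x_j)|\le3\delta\varepsilon$. By Lemma 11(b), the mean of $(F_1(x_i)-F_1(x_j))^2$ over these pairs has conditional expectation at most $C\delta^2$, with $C$ independent of $R$ and $\delta$. The corresponding mean for the noise tends to $2v_n$. The triangle and Markov inequalities show that the test rejects with probability at least

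$$1-C\delta^2-\Pr(\|h\|_{C^k}>R)-o(1).$$

Since $\delta$ and $R$ are arbitrary, the total variation distance tends to one.

*A linear test.* Let $\beta>H_c$, so that $N^{-1/2}=o(\varepsilon^{H_c/2})$. Fix $e\in\mathbb S$. Let $T$ be the difference between the mean labels in the two caps of radius $\delta$ about $\pm e$. Under $\mathbb P_{N,\infty}$, we have $T=O_{\Pr}(N^{-1/2})$.

Almost surely, $h$ is Lipschitz and $r(h(e),h(-e))>0$. Given $\eta>0$, there are therefore $\rho,R>0$ such that the following holds with probability at least $1-\eta$, for every small $\delta$: we have $r\le R\delta$ within each cap and $r\ge\rho$ between the caps. On this event, by Lemma 11(a), the variance of $T$ given $h$ and the inputs is at least

$$2c(1+R\delta/\varepsilon)^{-H_c}-2C(\varepsilon/\rho)^{H_c}\ge\varepsilon^{H_c},$$

if $\delta$ is fixed small enough and $D$ is large. Since $T$ is conditionally Gaussian, rejecting when $|T|>N^{-1/4}\varepsilon^{H_c/4}$ has total error at most $\eta+o(1)$. ∎

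For Remark 5, take $h(x)=x$ and $r=|x-x'|/2$. Lemmas 10 and 11 hold with the same proofs, and the moment bound of Lemma 12 holds for every $p$. For Remark 6, use (7) with $\beta<p<\min(H,H_c,M/2)$. The expected squared Frobenius error is then $O(N^2\varepsilon^{2p})\to0$.

## Appendix C. The rescaled deep limit

We first construct $\Lambda_g$ by the standard second-moment argument (Geman and Horowitz, 1980). The density of $(h(x),h(x'))$ satisfies

$$p_{x,x'}(y,y')\le C|x-x'|^{-H}e^{-c(|y|^2+|y'|^2)}.$$

If $H<M$, then $\iint g(x)g(x')p_{x,x'}(y,y')\,dx\,dx'$ is continuous in $(y,y')$ and has Gaussian decay. The mollified image measures are therefore Cauchy in $L^2(\Omega)$, uniformly in $y$, and also in $L^2(\Omega\times\mathbb R^H)$. Their limit is the density $\Lambda_g$, and

$$\mathrm E[\Lambda_g(y)\Lambda_g(y')]=\iint g(x)g(x')\,p_{x,x'}(y,y')\,dx\,dx'. \tag{9}$$

**Proof of Thm. 7.** Since $\int g=0$, the variable $\varepsilon^{-m/2}\int gF_i$ is conditionally Gaussian with variance

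$$\Gamma_D(g)=\varepsilon^{-m}\iint g(x)g(x')\,\kappa_D(h(x),h(x'))\,dx\,dx'.$$

By conditional characteristic functions, it is enough to prove that $\Gamma_D(g)\to\Gamma(g)$ in probability for each $g$.

*The case $m=H_c$.* By Lemma 11, $\varepsilon^{-H_c}\kappa_D$ converges to $Q$ and is dominated by $Cr^{-H_c}$. This bound is integrable over $\Omega\times\mathbb S^2$ by Lemma 12, because $H_c<\min(H,M)$.

*The case $m=M$.* Substitute $x'=\exp_x(\varepsilon v)$, with $v\in T_x\mathbb S$ and $|v|<\pi/\varepsilon$. The Jacobian divided by $\varepsilon^M$ is at most one and tends to one. For fixed $(x,v)$, Lemma 11(d) and boundedness give $\kappa_D\to P(h(x),dh_x(v))$ in $L^1(\Omega)$. By (7), $\mathrm E|\kappa_D|\le C\min(1,|v|^{-p})$ for some $p>M$. Dominated convergence gives $\Gamma_D(g)\to\Gamma(g)$ in $L^1(\Omega)$.

*The case $m=H$.* Fix a realization of $h$. Then

$$\Gamma_D(g)=\int_{\mathbb R^H}\int_{\mathbb R^H}\Lambda_g(y)\Lambda_g(y+\varepsilon w)\,\kappa_D(y,y+\varepsilon w)\,dy\,dw .$$

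The inner integral converges to $\int\Lambda_g(y)^2P(y,w)\,dy$, by Lemma 11(d) and continuity of translation in $L^2$. On the compact set $h(\mathbb S)$ we have $r(y,y')\ge c_h|y-y'|$. The inner integral is therefore bounded by $C_h\|\Lambda_g\|_2^2(1+|w|)^{-H_c}$, which is integrable. So the convergence holds almost surely.

*Dependence.* It suffices to find $g$ for which $\Gamma(g)$ is not constant. Then $\mathcal F_1(g)$ is a nontrivial Gaussian scale mixture, and

$$\operatorname{Cov}\big(\cos\mathcal F_1(g),\cos\mathcal F_2(g)\big)=\operatorname{Var}\big(e^{-\Gamma(g)/2}\big)>0 .$$

Take $g=g_+-g_-$, where $g_\pm$ are continuous probability densities supported in the caps of small radius $\delta$ about $\pm e$. The map $h^0(x)=(x\cdot e,0,\dots,0)$ lies in the Cameron–Martin space of $h$, because $\gamma'(0)>0$. So the event $\|h-th^0\|_{C^1}\le\delta t$ has positive probability for every $t>0$.

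On this event, for small $t$, we have $r\ge ct$ between the caps and $r\le C\delta t$ within them. By Lemma 11(a), the cross terms in $\varepsilon^m\Gamma_D(g)$ are $O((\varepsilon/t)^{H_c})$, and $\kappa_D>0$ within the caps.

If $m=H_c$, it follows that $\Gamma(g)\ge(c\delta^{-H_c}-C)t^{-m}$, and we fix $\delta$ so that the coefficient is positive. Otherwise $m=\min(H,M)$, and the cross terms are negligible. The image of $h$ then splits into at most $C(t/\varepsilon)^m$ cells of diameter at most $\varepsilon$. By Cauchy–Schwarz, two independent draws from $g_+$ land in the same cell with probability at least $c(\varepsilon/t)^m$. Hence $\Gamma(g)\ge ct^{-m}$ again.

As $t$ is arbitrarily small, the finite random variable $\Gamma(g)$ is unbounded, so it is not constant. ∎

**Proof of Prop. 8.** Here $\kappa_D(y,y')=\tilde\kappa_D(\psi(y')-\psi(y))$, where $\tilde\kappa_D$ is the stationary function from the RBF model. On the cube $[-\sqrt2,\sqrt2]^H$, the image of $g\,dx$ under $\psi\circ h$ has density $\omega\tilde\Lambda$. The factor $\omega(z)$ is $\prod_i(2-z_i^2)^{-1/2}$, extended by zero outside the cube. The factor $\tilde\Lambda(z)$ is the sum of $\Lambda_g$ over the branches of $\psi^{-1}$.

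By (9) and Gaussian decay, $\tilde\Lambda$ is continuous in mean square on the closed cube. At a corner, each preimage belongs to $2^H$ branches. The normalized conditional variance is

$$\int\tilde\kappa_D(\varepsilon w)\int\tilde\Lambda(z)\tilde\Lambda(z+\varepsilon w)\,\frac{\omega(z)\omega(z+\varepsilon w)}{\log^H(1/\varepsilon)}\,dz\,dw .$$

At distance $s$ from an endpoint, $2-z_i^2\sim2\sqrt2\,s$. Also $\int_0^1(s(s+t))^{-1/2}ds=\log(1/t)+O(1)$ as $t\downarrow0$. So if no coordinate of $w$ vanishes, the measure in the inner integral converges weakly to a mass $(2\sqrt2)^{-H}$ at each corner. Its total mass is at most $C\prod_i(1+\log_+(1/|w_i|))$.

This bound is integrable against $(1+|w|)^{-H_c}\le\prod_i(1+|w_i|)^{-H_c/H}$. Lemma 11 and dominated convergence therefore give convergence in $L^1(\Omega)$ to $a_0(2\sqrt2)^{-H}\sum_z\tilde\Lambda(z)^2$, where the sum is over corners. This is the stated $\Gamma(g)$.

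Finally, $\Gamma(g)=0$ on the event $\|h\|_\infty<1/2$, which has positive probability. By (9), $\mathrm E\Gamma(g)$ is the integral of $g(x)g(x')$ against a kernel comparable to $|x-x'|^{-H}$. It is positive for $g=g_+-g_-$ with small caps. So $\Gamma(g)$ is not constant. ∎

## Appendix D. Many bottlenecks

**Proof of Thm. 9.** Here $f(u)=2v_w(1-e^{-u/2})$ on $[0,\infty)$. Let $w_j$ be the squared distance entering the first wide layer of component $j$. Then

$$w_0=v_w\rho^2,\qquad w_j=v_w\xi_jf^{n_{j-1}}(w_{j-1}),$$

where the $H_j\xi_j$ are independent chi-square variables with $H_j$ degrees of freedom. Put $\Phi(w_0)=f^{n_B}(w_B)$, so that $K(\rho)=q_*-\frac12\mathrm E\Phi(w_0)$. It suffices to estimate $\mathrm E\Phi'$ uniformly on $[v_w\rho^2,v_w\rho'^2]$.

Let $\mathcal E_n(w)=w(f^n)'(w)/f^n(w)$ and $\alpha=H_c/2$. The chain rule gives

$$w_0\Phi'(w_0)=f^{n_B}(w_B)\prod_{j=0}^B\mathcal E_{n_j}(w_j). \tag{10}$$

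We claim that for $n\ge1$ and $w>0$,

$$f^n(w)\asymp\min(1,\chi_1^nw),\qquad\mathcal E_n(w)\le C(1+\chi_1^nw)^{-\alpha}, \tag{11}$$

and that the second bound is two-sided for $w\le4v_w^2$. The first estimate follows as in (4) and (5). For the second, write $\mathcal E_n(w)=\prod_{i<n}\mathcal E_1(f^i(w))$, where $\mathcal E_1(u)=(u/2)/(e^{u/2}-1)$. This factor is $1+O(u)$ near $0$ and $\chi_*+O(|u-u_*|)$ near $u_*$. For bounded $w$, both errors are uniformly summable along the orbit. So $\mathcal E_n(w)\asymp\chi_*^{(n-\tau)_+}$, where $\tau$ is the exit time from $[0,\delta)$ and $\chi_1^\tau w\asymp1$. For larger $w$, use $\mathcal E_1(w)\le Cw^{-\alpha}$ and $f(w)\asymp1$.

*Upper bound.* Fix $\eta\in(0,1)$. Put $s_j=\frac{1-\eta}2\min(H_c,H_1,\dots,H_j)$ and $s_{B+1}=0$. By (11),

$$\mathcal E_{n_j}(w_j)\le C\chi_1^{-n_js_j}\big(f^{n_j}(w_j)/w_j\big)^{s_j}.$$

The product of the last factors equals

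$$w_0^{-s_0}\prod_{j=1}^B(v_w\xi_j)^{-s_j}\prod_{j=0}^Bf^{n_j}(w_j)^{s_j-s_{j+1}}.$$

The final product is bounded, because $f$ is bounded and $s_j$ is nonincreasing. The chi-square moment formula gives $\mathrm E\xi_j^{-s_j}\le C_\eta$, uniformly in $H_j$. Hence $\mathrm E\Phi'\le C_\eta^{B+1}\chi_1^{-\sum_jn_js_j}$.

*Lower bound.* Call $j\ge1$ a *record* if $H_j<\min(H_c,H_1,\dots,H_{j-1})$. There are fewer than $H_c$ records. For a record $j$, let $m_j$ be the number of wide layers from it to the next record or to the output, and put $t_j=\chi_1^{-m_j}(2v_w)^{-B-2}$.

Consider the event that $\xi_j\in[t_j/2,t_j]$ at every record and $\xi_j\in[1/2,2]$ elsewhere. Its probability is at least $c^{B+1}\prod_{\rm records}\chi_1^{-m_jH_j/2}$. On this event every $w_j$ is at most $4v_w^2$, so (11) is two-sided.

Each component $j$ before the first record contributes at least $c\chi_*^{n_j}$ to the product in (10). Every later component has $\chi_1^{n_j}w_j\le1$, by the choice of the $t_j$. It therefore contributes at least $c$ and satisfies $f^{n_j}(w_j)\ge c\chi_1^{n_j}w_j$. These expansions cancel the factors $\chi_1^{-m_j}$, and the number of records is bounded, so $f^{n_B}(w_B)\ge c^{B+1}$. Since $\Phi'\ge0$ always,

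$$\mathrm E\Phi'\ge c^{B+1}\chi_1^{-\frac12\sum_jn_j\min(H_c,H_1,\dots,H_j)}.$$

Integrate both bounds over $w_0$, take logarithms, use $B=o(D)$, and let $\eta\to0$. ∎

## References

D. Agrawal, T. Papamarkou and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR* 21, 2020. arXiv:2001.00921.

L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. *ICML*, 2020.

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541, 2024.

S. Di Lillo, L. Maini and D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. Preprint, 2026.

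S. Dubuc. La densité de la loi-limite d'un processus en cascade expansif. *Z. Wahrsch. Verw. Gebiete* 19, 1971.

M. Dunlop, M. Girolami, A. Stuart and A. Teckentrup. How deep are deep Gaussian processes? *JMLR* 19, 2018.

D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.* 8, 1980.

P. Haynes and J. Vanneste. What controls the decay of passive scalars in smooth flows? *Phys. Fluids* 17, 2005.

H. Kesten and F. Spitzer. A limit theorem related to a new class of self similar processes. *Z. Wahrsch. Verw. Gebiete* 50, 1979.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA* 117, 2022.

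C.-K. Lu, S. C.-H. Yang, X. Hao and P. Shafto. Interpretable deep Gaussian processes with moments. *AISTATS*, 2020.

A. Matthews, M. Rowland, J. Hron, R. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

G. Pleiss and J. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. *NeurIPS*, 2021.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.
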